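# Noisy Unpaired Neurons Approximate Backpropagation Indefinitely, without Weight Transport or Bidirectional Connections

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolen–Pollack rule recovers backpropagation without weight transport, but it pairs each forward neuron with a feedback neuron and connects the two in both directions. Activation Sharing removes the bidirectional connections by giving up the true gradient. We prove that the true gradient of a deep nonlinear network can be approximated with neither pairs nor bidirectional connections. In our circuit, forward and feedback neurons follow the same local rule and differ only in the signal they emit.

We assume bounded Lipschitz activations, a Lipschitz loss, inputs averaged over synapses, weight decay, Gaussian membrane noise and expander wiring. With optimal expanders of degree $d$, the circuit's error signals come within mean squared error $O(1/d)$ of those of backpropagation, and this bound holds at every later step. It holds from any initial weights and for any bounded stream of examples, even an adaptive one. The constant depends on the depth, the number of outputs and the hyperparameters, but not on the width or the training time.

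If neurons are replaced at a small positive rate, the constant and the transient are polynomial in the inverse hyperparameters at each fixed depth. Without replacement, the transient can be exponentially long in the inverse noise variance. The rate $1/d$ is sharp.

## Introduction

Backpropagation (BP) sends errors through the transposed forward weights, which a separate feedback path cannot read. Kolen and Pollack [1] and Akrout et al. [2] solve this weight transport problem by giving both paths the same updates and letting weight decay erase their initial difference. For this, each forward neuron must exchange signals with its own feedback partner.

Woo et al. [3] objected that such bidirectional connections are rare in the brain. Their ASAP algorithm avoids them by updating weights with the activations of an earlier layer. It trains deep networks well, but its update differs from the gradient, and its convergence analysis concerns a two-layer linear network.

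Bidirectional connections could also be removed by inserting a relay neuron into every pair. That would leave the more basic difficulty, called the correspondence problem by Baldi et al. [4]: each feedback neuron must belong to one particular forward neuron. We therefore ask whether a circuit of fixed size, with no pairs and no bidirectional connections, can find the gradient and keep it for an unlimited time.

Under the assumptions of Section A, it can, to any prescribed mean squared accuracy. As in [3], feedback neurons receive the activations of an earlier layer. Here they receive them through plastic synapses and form activations of their own. No feedback neuron imitates a particular forward neuron. Instead, the two populations acquire the same statistics, and on expander wiring this is enough.

Section A defines the circuit and Section B proves the theorem. Section C constructs the wiring, derives a training guarantee and two lower bounds, and compares the result with earlier work.

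## A Unpaired Feedback

We consider a network with $L\ge2$ layers and a population $F_0$ of inputs. Layer $l$ contains a population $F_l$ of forward neurons and, if $l\ge2$, a population $R_l$ of feedback neurons. The populations may have different sizes. In this section, we define their wiring and learning rule, which we call Unpaired Feedback (UF).

### A.1 Network architecture

Each population of layer $l$ receives a *projection* from $F_{l-1}$ and, if $l<L$, another from $R_{l+1}$. There are no other connections. A projection is a bipartite multigraph in which all sources have the same degree and all targets have the same degree. Each edge is a synapse with its own weight.

For vectors on a population, products are entrywise, $\langle\mathbf u,\mathbf u'\rangle=\operatorname{avg}_i u_iu_i'$ and $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$. A projection has the averaging operator $(\mathbf P\mathbf u)_i=\operatorname{avg}_{j\to i}u_j$, whose norm is one.

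For $0<\varepsilon\le1$, we call the wiring **$\varepsilon$-mixing** if every population except $F_0$ has at least $\varepsilon^{-2}$ neurons, and every projection except $F_0\to F_1$ satisfies

$$\|\mathbf P\mathbf u-\langle\mathbf 1,\mathbf u\rangle\mathbf 1\|\le\varepsilon\|\mathbf u\|\quad\text{for all }\mathbf u.\tag{1}$$

Reversing a projection replaces $\mathbf P$ by its adjoint and so preserves (1). No relation between different projections is required. Section C.1 gives such wirings with degree $d$, $\varepsilon=2/\sqrt d$ and no bidirectional connection.

The task has $q$ outputs. Both $F_L$ and $R_L$ are divided into $q$ equal groups, one for each output. We write $y_i$ for the target of the group containing neuron $i$.

### A.2 Learning rule

Every neuron has two compartments, as in [5]. At each step, the inputs emit $h_j=x_j$. Then each neuron $i$ of layer $l$, of either kind, computes

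$$\mu_i=\operatorname*{avg}_{j\to i,\ j\in F_{l-1}}w_{ij}h_j,\qquad z_i=\mu_i+\tau\xi_i,\qquad h_i=\phi_l(z_i),\tag{2}$$

where the $\xi_i$ are fresh independent standard Gaussians. The errors are

$$\delta_i=-\ell'(z_i,y_i)\quad(l=L),\qquad \delta_i=\phi_l'(z_i)\operatorname*{avg}_{k\to i,\ k\in R_{l+1}}b_{ik}\delta_k\quad(l<L),\tag{3}$$

where $\ell'$ is the derivative of the loss $\ell(z,y)$ in $z$. **A forward neuron emits only $h_i$, and a feedback neuron emits only $\delta_i$.**

We also allow turnover. After each step, every non-input neuron is independently replaced with probability $\kappa$, which may be zero. Replacement sets its incoming and outgoing weights to zero. Let $\chi_i=0$ if neuron $i$ is replaced, and $\chi_i=1$ otherwise. With learning rate $\eta$, weight decay $\lambda$ and $\rho=1-\eta\lambda$, the updates are

$$w_{ij}\leftarrow\chi_i\chi_j(\rho w_{ij}+\eta\,\delta_ih_j),\qquad b_{ik}\leftarrow\chi_i\chi_k(\rho b_{ik}+\eta\,h_i\delta_k).\tag{4}$$

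Each increment is the signal arriving at the synapse times a quantity inside the receiving neuron.

We make the following assumptions throughout.

1. $\eta,\lambda,\tau\in(0,\frac12]$ and $\kappa\in[0,\frac12]$.
2. Each $\phi_l$ is 1-Lipschitz with $|\phi_l|\le1$. We fix a version of $\phi_l'$ with $|\phi_l'|\le1$.
3. The loss is continuous, $|\ell'|\le1$, and $\ell'$ is 1-Lipschitz in $y$.
4. Inputs lie in $[-1,1]$ and targets in $[0,1]$. The example at step $t$ may depend on everything that happened before step $t$.

These assumptions cover tanh, logistic and clipped ReLU units, with the Huber or binary cross-entropy loss.

### A.3 The error relative to backpropagation

The network being trained is $F_0\to F_1\to\dots\to F_L$, with loss $\mathcal L=\operatorname{avg}_{i\in F_L}\ell(z_i,y_i)$. For the same weights, example and noise, BP computes $\delta_i^{BP}=\delta_i$ on $F_L$ and

$$\delta^{BP}_j=\phi_l'(z_j)\operatorname*{avg}_{j\to i,\ i\in F_{l+1}}w_{ij}\delta_i^{BP}\qquad(j\in F_l).\tag{5}$$

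By the chain rule, $\delta_j^{BP}=-|F_l|\,\partial\mathcal L/\partial z_j$. We give the weights of this network the norm $\|\mathbf w\|^2=\sum_l\operatorname{avg}_{F_{l-1}\to F_l}w_{ij}^2$. In this norm, the gradient of $\mathcal L$ has entries $-\delta_i^{BP}h_j$. We define

$$\operatorname{Err}(t)=\mathbb E\sum_{l=1}^L\|\boldsymbol\delta_{F_l}(t)-\boldsymbol\delta_l^{BP}(t)\|^2.$$

Since $|h_j|\le1$, this also bounds the mean squared distance between the update direction $(\delta_ih_j)$ and the negative gradient.

## B Mathematical proof that Unpaired Feedback approaches backpropagation

**Theorem.** *Under assumptions 1–4, there are a finite $T_0=T_0(L,\eta,\lambda,\tau)$ and an absolute constant $c_0$ with the following property. Put*

$$K=(2/\lambda)^{2^{L-1}},\qquad T=\frac{2}{\eta\lambda}+\min\Big(T_0,\frac1\kappa\Big),\qquad C=K^{2L}\Big(\frac{qKT}{\tau}\Big)^{c_0},$$

*where $1/0=\infty$. Take any $\varepsilon$-mixing wiring, any stream of examples, and any initial weights of magnitude at most $\omega$, where $\omega\ge2/\lambda$. Let $t_0=L+\lceil 2^L\log\omega/(\eta\lambda)\rceil$. Then*

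$$\operatorname{Err}(t)\le C\big(\varepsilon^2+e^{-(t-t_0)/T}\big)\qquad\text{for every }t\ge t_0.\tag{6}$$

Thus noise alone gives a bound that is uniform in time. With turnover, $T\le2/(\eta\lambda)+1/\kappa$, so $C$ is polynomial in $q,1/\eta,1/\lambda,1/\tau,1/\kappa$ at each fixed depth.

We first reduce (6) to the agreement of certain correlations in $F_l$ and $R_l$. We then show that the neurons of both populations approximately follow one stochastic process, driven by an *environment* of population averages. The neurons generate this environment themselves, and it may be unstable or steered by an adversary. We therefore never compare it with a deterministic limit. We prove instead that one neuron forgets its past in every fixed environment, and we bound the sampling error over all environments at once.

Below, $\Pi$ denotes a quantity bounded by an absolute power of $qKT/\tau$, which may change from line to line. We write $\|\cdot\|_{L^2}$ for the root mean square of a random variable, and $\operatorname{osc}f=\sup f-\inf f$. We set $\beta_j=(j+1)\rho^j$. The definition of $T$ gives

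$$\rho^j\le e^{-2j/T},\qquad \beta_j\le Te^{-j/T}.\tag{7}$$

We use one standard result.

**Lemma 1 (Dudley's inequality).** *Let $U_1,\dots,U_n$ be independent. Let $\mathcal F$ be a class of functions with oscillation at most $o$, which for each $a>0$ is covered by $N(a)$ balls of radius $a$ in the supremum norm. Then, with an absolute constant $c$,*

$$\Big\|\sup_{f\in\mathcal F}\Big|\operatorname{avg}_i\big(f(U_i)-\mathbb Ef(U_i)\big)\Big|\Big\|_{L^2}\le\frac{c}{\sqrt n}\int_0^o\sqrt{\log(1+N(a))}\,da.$$

This is the tail form of Dudley's bound [6, Section 8.1], applied to $\mathcal F\cup\{0\}$ with the pseudometric $\frac12\operatorname{osc}(f-f')$. The increments are sub-Gaussian by Hoeffding's inequality.

### B.1 Reduction to population correlations

**Lemma 2.** *For $t\ge t_0$, all weights are bounded by $K$ and all errors by $\lambda K$.*

*Proof.* Say that a synapse has level $l$ if it joins layers $l-1$ and $l$, in either direction. Its increment is $\eta$ times an error of layer $l$ times an activation. Put $K_l=(2/\lambda)^{2^{L-l}}$, so that $K_l=K_{l+1}^2$ and $K_1=K$.

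Suppose the weights of each level $l'>l$ are bounded by $K_{l'}$. Downward induction in (3) shows that the errors of layer $l$ are bounded by $\lambda K_l/2$. A weight $V$ of level $l$ then satisfies

$$|V(t+1)|\le\rho|V(t)|+(1-\rho)K_l/2.$$

Hence the bounds $K_l$ are preserved once they hold. The same argument preserves the bounds $\omega^{2^{L-l}}$, which hold initially. Once all levels above $l$ obey the smaller bounds, level $l$ does so after at most $\lceil2^{L-l}\log\omega/(\eta\lambda)\rceil$ more steps. These times sum to at most $t_0$. □

For the rest of Section B, we condition on the steps before $t_0$ and rename $t_0$ as time $0$. We write $\chi_i(s,t)=\prod_{s\le u<t}\chi_i(u)$.

The next lemma applies the expander sampling of factorized matrices, as used in matrix completion [7], to the learned weights.

**Lemma 3.** *Suppose a projection satisfies (1), and its weights obey $|V_{ij}(0)|\le K$ and $V_{ij}\leftarrow\chi_i\chi_j(\rho V_{ij}+\eta\alpha_i\gamma_j)$, where $\max|\alpha_i|\max|\gamma_j|\le\lambda K$ at every step. Let $(\mathbf V\mathbf u)_i=\operatorname{avg}_{j\to i}V_{ij}u_j$. Then, for every $\mathbf u$,*

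$$\Big\|\mathbf V(t)\mathbf u-\eta\sum_{s<t}\rho^{t-1-s}\big\langle\boldsymbol\chi(s,t)\boldsymbol\gamma(s),\mathbf u\big\rangle\,\boldsymbol\chi(s,t)\boldsymbol\alpha(s)\Big\|\le K(\varepsilon+\rho^t)\|\mathbf u\|.$$

*Proof.* Unroll the update. The initial weights contribute a vector of norm at most $K\rho^t\|\mathbf u\|$. Step $s$ contributes

$$\eta\rho^{t-1-s}\,\boldsymbol\chi(s,t)\boldsymbol\alpha(s)\,\mathbf P\big(\boldsymbol\chi(s,t)\boldsymbol\gamma(s)\mathbf u\big).$$

By (1), replacing $\mathbf P$ by the population average changes this term by at most $\eta\rho^{t-1-s}\lambda K\varepsilon\|\mathbf u\|$. Finally, $\eta\sum_{j\ge0}\rho^j=1/\lambda$. □

For $s<t$ and a population $X$, define the correlations

$$\Phi_l(s,t)=\operatorname*{avg}_{i\in F_l}\chi_i(s,t)h_i(s)h_i(t),\qquad G_X(s,t)=\operatorname*{avg}_{i\in X}\chi_i(s,t)\delta_i(s)\delta_i(t),$$

and the discrepancy

$$\Delta_l(t)=\eta\sum_{s<t}\rho^{t-1-s}\,|G_{F_l}(s,t)-G_{R_l}(s,t)|.$$

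**Lemma 4.** *For $1\le l<L$, at every step $t$,*

$$\|\boldsymbol\delta_{F_l}-\boldsymbol\delta_l^{BP}\|\le K\|\boldsymbol\delta_{F_{l+1}}-\boldsymbol\delta_{l+1}^{BP}\|+2K^2(\varepsilon+\rho^t)+\Delta_{l+1}(t).$$

*Proof.* Let $\mathbf B$ be the weighted operator of the projection $R_{l+1}\to F_l$. Let $\mathbf W^\dagger$ be the weighted operator of the reversal of $F_l\to F_{l+1}$, which appears in (5). Since $|\phi_l'|\le1$ and $\|\mathbf W^\dagger\|\le K$, it suffices to bound $\|\mathbf B\boldsymbol\delta_{R_{l+1}}-\mathbf W^\dagger\boldsymbol\delta_{F_{l+1}}\|$.

By Lemma 3, these two vectors are within $K^2(\varepsilon+\rho^t)$ of

$$\eta\sum_{s<t}\rho^{t-1-s}G_X(s,t)\,\boldsymbol\chi(s,t)\mathbf h_{F_l}(s),$$

with $X=R_{l+1}$ and $X=F_{l+1}$, respectively. The two sums differ by at most $\Delta_{l+1}(t)$. □

### B.2 A single neuron in a fixed environment

Fix a layer $l\ge2$. A *history* is a sequence $Z=(z_s,\chi_s)_{s\ge0}$. An *environment* $\theta$ is any collection of numbers $\Phi(s,t)\in[-1,1]$ and $G(s,t)\in[-K^2,K^2]$ for $s<t$, together with numbers $y(t)\in[0,1]$. Define

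$$D_t^\theta(Z)=\begin{cases}\phi_l'(z_t)\,\eta\sum_{s<t}\rho^{t-1-s}G(s,t)\chi(s,t)\phi_l(z_s),&l<L,\\[2pt]-\ell'(z_t,y(t)),&l=L,\end{cases}$$

$$A_t^\theta(Z)=\eta\sum_{s<t}\rho^{t-1-s}\Phi(s,t)\chi(s,t)D_s^\theta(Z).$$

Since $1/\lambda\le K$, we have $|D_t^\theta|\le K^3$ and $|A_t^\theta|\le K^4$. Note that $A_t^\theta$ uses only the history before $t$. The *model neuron* in environment $\theta$ draws $z_t\sim N(A_t^\theta(Z),\tau^2)$ and, independently, sets $\chi_t=0$ with probability $\kappa$.

Let $Z_i$ be the history of neuron $i$ in the circuit. The *actual environment* $\theta^*$ has $\Phi=\Phi_{l-1}$. For $l<L$, it has $G=G_{R_{l+1}}$ and $y=0$. For $l=L$, it has $G=0$, and $y$ is the target sequence of the neuron's group. It is random, and **it is the same for $F_l$ and $R_l$**.

**Lemma 5.** *On each of $F_l$ and $R_l$,*

$$\big\|\big(\delta_i(t)-D_t^{\theta^*}(Z_i)\big)_i\big\|\le K^2(\varepsilon+\rho^t),\qquad\big\|\big(\mu_i(t)-A_t^{\theta^*}(Z_i)\big)_i\big\|\le2K^3(\varepsilon+\beta_t).$$

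*Proof.* The first difference vanishes if $l=L$. Otherwise, apply Lemma 3 to the projection from $R_{l+1}$.

For the second, apply Lemma 3 to the projection from $F_{l-1}$, and then replace each $\delta_i(s)$ by $D_s^{\theta^*}(Z_i)$. The total error is at most

$$K(\varepsilon+\rho^t)+\eta K^2\sum_{s<t}\rho^{t-1-s}(\varepsilon+\rho^s)\le2K^3(\varepsilon+\beta_t),$$

where we used $\eta\le\rho$. □

**Lemma 6.** *Let $u\le t$. Suppose $Z$ and $Z'$ agree at all times in $[u,t]$, and the entries of $\theta$ and $\theta'$ with all indices in $[u,t]$ differ by at most $a$. Then*

$$|D_t^\theta(Z)-D_t^{\theta'}(Z')|\le Ka+2K^3\rho^{t-u},\qquad|A_t^\theta(Z)-A_t^{\theta'}(Z')|\le2K^4(a+\beta_{t-u}).$$

*The second bound needs agreement of the histories only on $[u,t)$.*

*Proof.* If $l=L$, the first difference is at most $a$. If $l<L$, the terms with $s\ge u$ contribute at most $a/\lambda$, and those with $s<u$ contribute at most $2K^2\rho^{t-u}/\lambda$.

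In the second difference, the terms with $s<u$ contribute at most $2K^4\rho^{t-u}$. By the first bound, the others contribute at most

$$\eta\sum_{u\le s<t}\rho^{t-1-s}\big(K^3a+Ka+2K^3\rho^{s-u}\big)\le2K^4a+2K^3(t-u)\rho^{t-u}.\qquad\square$$

Now fix times $0\le v<t$. To study $G_X(v,t)$, put

$$\psi^\theta(Z)=K^{-6}\chi(v,t)D_v^\theta(Z)D_t^\theta(Z),$$

so that $|\psi^\theta|\le1$. For $-1\le s\le t$, let $f_s^\theta(Z)$ be the expectation of $\psi^\theta$ when $Z$ is kept through time $s$ and then continued by the model neuron in environment $\theta$. Thus $f_t^\theta=\psi^\theta$, and $f_{-1}^\theta$ is a number.

**Lemma 7.** *There is a finite $T_0(L,\eta,\lambda,\tau)$ such that, for every $\theta$ and $0\le s\le t$,*

$$\operatorname{osc}f_s^\theta\le o_s:=4e^{-(v-s)_+/T}.$$

*Proof.* The claim is immediate for $s\ge v$. Let $s<v$, and take two histories through time $s$. We give two couplings of their continuations. In both, the copies share their replacement variables after time $s$.

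*Turnover.* Give the copies the same Gaussian noise. Suppose $\chi_u=0$ for some $s<u<v$. For $k>u$, the quantities $A_k^\theta$ and $D_k^\theta$ then depend only on the history after $u$. So the copies agree after $u$ and have the same $\psi^\theta$. Therefore

$$\operatorname{osc}f_s^\theta\le2(1-\kappa)^{v-s-1}\le4e^{-\kappa(v-s)}.$$

*Noise.* We follow the coupling of Bressaud, Fernández and Galves [8] for chains with long memory. At each step, couple the two Gaussians maximally. If the copies agreed on the last $j$ steps, Lemma 6 bounds the probability of disagreement by $p_j$, the total variation distance between $N(0,1)$ and $N(2K^4\beta_j/\tau,1)$. Each $p_j$ is less than one, and $p_j\le2K^4\beta_j/\tau$ decays exponentially. Hence $p_*=\prod_{j\ge0}(1-p_j)>0$.

Start at time $s$ or at any later disagreement, and let $U$ be the waiting time until the next disagreement. Conditionally on the past, $\Pr(U=\infty)\ge p_*$ and $\Pr(U=j+1)\le p_j$. For $r>1$ close enough to one,

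$$\mathbb E[r^U;\,U<\infty]\le1-p_*+\sum_{j\ge0}(r^{j+1}-1)p_j\le1-p_*/2.$$

Iterating over successive disagreements, the expected sum of $r^{k-s}$ over all disagreement times $k>s$ is at most $2/p_*$.

Put $u=\lceil(s+v)/2\rceil$. A disagreement at or after $u$ has probability at most $(2/p_*)r^{-(u-s)}$. If there is none, Lemma 6 shows that the values of $\psi^\theta$ differ by at most $4\rho^{v-u}$. Hence

$$\operatorname{osc}f_s^\theta\le2\min\big(1,C_1e^{-c_1(v-s)}\big),$$

where $C_1,c_1>0$ depend only on $L,\eta,\lambda,\tau$. Choose $\nu\in(0,1]$ with $C_1^\nu\le2$. Since $\min(1,x)\le x^\nu$, the oscillation is at most $4e^{-(v-s)/T_0}$ with $T_0=1/(\nu c_1)$.

The better of the two bounds proves the lemma. □

**Lemma 8.** *Let $m_s=t-\min(s,v)+1$. The covering numbers of the class $\{f_s^\theta\}_\theta$ satisfy*

$$\log(1+N(a))\le\Pi\,m_s^3/a\qquad(0<a\le4).$$

*Proof.* By monotonicity, we may assume $a\le1$. Let $u=\min(s,v)-j$, with $j\ge0$ to be chosen. Suppose the entries of $\theta$ and $\theta'$ with indices in $[u,t]$ differ by at most $a'$. By Lemma 6 and (7), for $\min(s,v)\le k\le t$, both $D_k$ and $A_k$ change uniformly by at most

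$$\zeta=2K^4(a'+Te^{-j/T}).$$

Thus $\psi$ changes by at most $2\zeta$. Each of the $t-s\le m_s$ Gaussian transition densities changes by at most $\zeta/\tau$ in $L^1$. It follows that

$$\|f_s^\theta-f_s^{\theta'}\|_\infty\le\Pi\,m_s(a'+e^{-j/T}).$$

This is at most $a$ if $a'=a/(2\Pi m_s)$ and $j=\lceil T\log(1/a')\rceil$.

There are at most $(m_s+j)^2$ relevant entries. Divide the range of each into at most $3K^2/a'$ intervals of length at most $a'$, and choose one environment in every resulting cell. Then

$$\log N(a)\le(m_s+j)^2\log(3K^2/a')\le\Pi\,m_s^3\big(1+\log(1/a)\big)^3\le\Pi\,m_s^3/a.\qquad\square$$

### B.3 Agreement of the two populations

The next proof uses a telescoping sum of the kind used for particle filters [9]. Lemma 8 lets us evaluate it at $\theta^*$, even though $\theta^*$ depends on the noise being averaged and on the future.

**Lemma 9.** *For $l\ge2$ and $0\le v<t$,*

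$$\|G_{F_l}(v,t)-G_{R_l}(v,t)\|_{L^2}\le\Pi\big[(t-v+1)^3\varepsilon+(t+1)e^{-v/T}\big].$$

*Proof.* Let $X$ be $F_l$ or $R_l$ if $l<L$, and one group of either population if $l=L$. Then $|X|\ge\varepsilon^{-2}/q$.

Let $\mathcal H_s$ contain all steps before $s$, the example of step $s$, and the noise of the layers below $l$ at step $s$. Given $\mathcal H_s$, the pairs $(z_i(s),\chi_i(s))$ for $i\in X$ are independent, and $z_i(s)\sim N(\mu_i(s),\tau^2)$. For a function $f$ of the history through time $s$, let $Q_{i,s}f$ be its integral under the conditional law of $Z_i$.

For every $\theta$, and for every outcome of the noise,

$$\operatorname*{avg}_{i\in X}\psi^\theta(Z_i)-f_{-1}^\theta=\sum_{s=0}^t\big(M_s^\theta+S_s^\theta\big),\tag{8}$$

where

$$M_s^\theta=\operatorname*{avg}_{i\in X}\big(f_s^\theta(Z_i)-Q_{i,s}f_s^\theta\big),\qquad S_s^\theta=\operatorname*{avg}_{i\in X}\big(Q_{i,s}f_s^\theta-f_{s-1}^\theta(Z_i)\big).$$

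The class $\{f_s^\theta\}_\theta$ is deterministic. Apply Lemma 1 conditionally on $\mathcal H_s$, using Lemmas 7 and 8. This gives

$$\big\|\sup_\theta|M_s^\theta|\big\|_{L^2}\le\Pi\,\varepsilon\,m_s^{2}\sqrt{o_s}.\tag{9}$$

The two terms in $S_s^\theta$ integrate the same function against Gaussians of variance $\tau^2$, with means $\mu_i(s)$ and $A_s^\theta(Z_i)$. They differ by at most $o_s|\mu_i(s)-A_s^\theta(Z_i)|/\tau$. By Lemma 5, for every outcome,

$$|S_s^{\theta^*}|\le\Pi\,o_s(\varepsilon+\beta_s).\tag{10}$$

Restricting Lemma 5 to one group costs a factor $\sqrt q$, which is absorbed in $\Pi$.

Since $m_s=t-v+1+(v-s)_+$, summing the geometric tails gives

$$\sum_{s=0}^t\big(m_s^2\sqrt{o_s}+o_s\big)\le\Pi(t-v+1)^3.$$

Since $(v-s)_++s\ge v$, equation (7) gives $\sum_{s=0}^to_s\beta_s\le4T(t+1)e^{-v/T}$. Substituting $\theta=\theta^*$ in (8) and using (9) and (10), we obtain

$$\Big\|\operatorname*{avg}_{i\in X}\psi^{\theta^*}(Z_i)-f_{-1}^{\theta^*}\Big\|_{L^2}\le\Pi\big[(t-v+1)^3\varepsilon+(t+1)e^{-v/T}\big].$$

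By Lemma 5, $G_X(v,t)$ differs from $K^6\operatorname{avg}_{i\in X}\psi^{\theta^*}(Z_i)$ by at most $\Pi(\varepsilon+\rho^v)$. The random number $f_{-1}^{\theta^*}$ is the same for the forward and feedback populations, so it cancels in their difference. When $l=L$, we compare groups with the same target and then average over the $q$ groups. □

*Proof of the Theorem.* Lemma 9 and (7) give

$$\|\Delta_l(t)\|_{L^2}\le\Pi\sum_{j=1}^te^{-2j/T}\big[(j+1)^3\varepsilon+(t+1)e^{-(t-j)/T}\big]\le\Pi\big(\varepsilon+e^{-t/(2T)}\big).$$

The errors of UF and BP coincide on $F_L$. Applying Lemma 4 from the top layer downward, the root mean square difference in each layer is at most $LK^L\Pi(\varepsilon+e^{-t/(2T)})$. Square, sum over the layers, and use $L\le K$. Restoring the original clock gives (6). □

## C Additional details of Unpaired Feedback

### C.1 Wiring without bidirectional connections

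**Proposition 1.** *Let $d\ge5$, and let $n\ge2d^2$ be a multiple of $q$. There is a $(2/\sqrt d)$-mixing wiring with no bidirectional connection, in which all non-input populations have size $n$ and all projections between them have degree $d$. If larger degrees are allowed, the forward populations can be enlarged by any integer factor while the feedback populations keep size $n$.*

*Proof.* Marcus, Spielman and Srivastava [10] prove that, for every $n$ and $d\ge3$, there is a $d$-regular bipartite multigraph on $n+n$ vertices whose second singular value is at most $2\sqrt{d-1}$. Use it for every projection between non-input populations. Then (1) holds with $\varepsilon=2/\sqrt d$, and $n\ge\varepsilon^{-2}$.

Bidirectional connections can occur only between $F_l$ and $R_{l+1}$. Let $N_k\subset F_l$ be the set of sources of $k\in R_{l+1}$. Each $N_k$ meets at most $d^2\le n/2$ of these sets. So the bipartite graph joining $k$ to $k'$ when $N_k\cap N_{k'}=\emptyset$ has minimum degree at least $n/2$. By Hall's theorem, it has a perfect matching $k\mapsto k'$. Give neuron $k$ the outgoing edges to $F_l$ that belonged to $k'$. This preserves (1) and removes every bidirectional connection.

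Finally, replace each non-input forward neuron by the same number of neurons with the same neighbors, each with its own weights and noise. This preserves the nonzero singular values of every averaging operator and creates no bidirectional connection. □

With the first wiring, the theorem gives

$$\limsup_{t\to\infty}\operatorname{Err}(t)\le4C/d.$$

With the second, a feedback path of fixed size gives the same accuracy to an arbitrarily wide forward network. One-to-one pairing is then impossible by counting.

### C.2 Training guarantee

**Corollary.** *In the setting of the theorem, suppose also that the examples are i.i.d., and that $\phi_l'$ and $\ell'(\cdot,y)$ are 1-Lipschitz. Let $J(\mathbf w)=\mathbb E\mathcal L+\frac\lambda2\|\mathbf w\|^2$, where the expectation is over the example and the noise. For every $t_1\ge t_0+2T\log(1/\varepsilon)$ and $N\ge1$,*

$$\frac1N\sum_{t=t_1}^{t_1+N-1}\mathbb E\|\nabla J(\mathbf w(t))\|^2\le C'\Big(\frac1{\eta N}+\eta+\frac\kappa\eta\Big)+2C\varepsilon^2,$$

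*where $C'$ depends only on $L$ and $\lambda$.*

*Proof.* We work on the convex set of weights bounded by $K$, where $|\delta_i^{BP}|\le K^L$. For two weight vectors in this set, with the same example and noise, Jensen's inequality gives

$$\|\mathbf z_l-\tilde{\mathbf z}_l\|\le K\|\mathbf h_{l-1}-\tilde{\mathbf h}_{l-1}\|+\|\mathbf w-\tilde{\mathbf w}\|,$$

$$\|\boldsymbol\delta_l^{BP}-\tilde{\boldsymbol\delta}_l^{BP}\|\le K^L\big(\|\mathbf z_l-\tilde{\mathbf z}_l\|+\|\mathbf w-\tilde{\mathbf w}\|\big)+K\|\boldsymbol\delta_{l+1}^{BP}-\tilde{\boldsymbol\delta}_{l+1}^{BP}\|,$$

where the last term is absent for $l=L$. Hence the Lipschitz constant of $\nabla J$, the entries of $\nabla J$ and the oscillation of $J$ are bounded on this set in terms of $L$ and $\lambda$.

A step of (4) is the sum of three terms. The first is an unbiased stochastic gradient step for $J$. The second has mean squared norm at most $\eta^2\operatorname{Err}(t)$. Both have entries bounded by $C'\eta$. The third is due to replacement, and each of its entries is bounded by $K$ and is nonzero with probability at most $2\kappa$. Smoothness and Young's inequality give

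$$\mathbb EJ(\mathbf w(t+1))\le\mathbb EJ(\mathbf w(t))-\frac\eta2\mathbb E\|\nabla J(\mathbf w(t))\|^2+\frac\eta2\operatorname{Err}(t)+C'(\eta^2+\kappa).$$

Sum over $t$ and use $\operatorname{Err}(t)\le2C\varepsilon^2$. □

Fix $L,q,\lambda,\tau$ and a tolerance $\alpha$. Take $\eta$ of order $\alpha$, $\kappa=\eta^2$ and $N$ of order $\alpha^{-2}$. A degree polynomial in $1/\alpha$ then makes the mean squared gradient at most $\alpha$ on every window of $N$ steps after the transient.

### C.3 Effect of the number of synapses

The following example shows that the rate $1/d$ is sharp. It also shows that the signals being approximated can stay of order one in every layer.

**Proposition 2.** *Take logistic units $\sigma$, the cross-entropy loss, zero initial weights, and all inputs and targets equal to one. Suppose each neuron of $F_{L-1}$ makes $d$ synapses on $F_L$. There is $c=c(L,\eta,\lambda,\tau)>0$ such that, for all $t\ge L$ and all $l$,*

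$$\mathbb E\|\boldsymbol\delta_l^{BP}(t)\|^2\ge c,\qquad\operatorname{Err}(t)\ge c/d.$$

*Proof.* Here $-\ell'=1-\sigma$, so all weights and signals are nonnegative. The bounds $K_l$ in the proof of Lemma 2 hold from the start. Each of $\sigma(z_i)$, $1-\sigma(z_i)$ and $\sigma'(z_i)$ is therefore at least $\sigma'(K+|\xi_i|)$.

Expand (5) and (3), keeping only the latest increment of every weight. For $t\ge L$, this bounds $\delta_j^{BP}(t)$ below by an average of products whose length is bounded in terms of $L$. Each factor is $\eta$, a variable $\chi$, or $\sigma'(K+|\xi|)$ for some noise variable $\xi$. With probability bounded below, all the $\chi$ in a given product equal one and all the $|\xi|$ are at most one. This proves the first claim. The same argument gives $\mathbb E[\sigma'(z_j)^2w_{ij}^2]\ge c$ for every synapse from $F_{L-1}$ to $F_L$.

Now condition on the earlier steps and on all noise of step $t$ except that of $F_L$. This fixes $\boldsymbol\delta_{F_{L-1}}(t)$, because $F_L$ has no outgoing synapses. The errors in $F_L$ are conditionally independent, with variances bounded below since $|\mu_i|\le K$. By (5), the conditional variance of $\delta_j^{BP}$ for $j\in F_{L-1}$ is at least $c\,d^{-2}\sum_{j\to i}\sigma'(z_j)^2w_{ij}^2$. Taking expectations and decreasing $c$ proves the second claim. □

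### C.4 Effect of noise and turnover

Weight decay alone aligns the paired circuit of [2]. In UF it does not suffice, because the two populations can settle into different self-sustaining states.

**Proposition 3.** *Let $L=3$, $\lambda=1/40$ and $\kappa=0$. There are activations, a loss and examples satisfying assumptions 2–4, and an absolute constant $c>0$, with the following property. On every wiring, some initial weights bounded by 20 give*

$$\operatorname{Err}(t)\ge1/200\qquad\text{whenever }t+1\le c\,e^{1/(2\tau^2)}.$$

*If $\tau=0$, the bound holds for all $t$.*

*Proof.* Take $\ell=-z$, zero inputs and $\phi_1=(3+\tanh)/4$. Then every error in layer 3 equals one, and every activation in layer 1 lies in $[\frac12,1]$. Let $\phi_2$ be piecewise linear through $(1,0)$, $(2,\frac12)$ and $(27,\frac78)$, and constant outside $[1,27]$. Its slope on $(2,27)$ is $0.015$.

Set the weights of $F_1\to F_2$ to 6, those of $F_2\to F_3$ and $R_3\to F_2$ to 20, and all others to zero. All weights and errors stay nonnegative, and the bounds $K_l$ hold from the start. Call a neuron *quiet* if $|\tau\xi_i(s)|<1$ for all $s\le t$. A neuron fails to be quiet with probability at most $p=2(t+1)e^{-1/(2\tau^2)}$.

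A quiet neuron of $R_2$ keeps zero incoming weights and emits zero. A quiet neuron of $F_2$ keeps its weights from $F_1$ in $[6,24]$, and its weights from $R_3$ and to $F_3$ in $[20,40]$. Indeed, these bounds give $z_i\in(2,25)$, $h_i\in[\frac12,1]$ and $\delta_i,\delta_i^{BP}\in[0.3,0.6]$. Each updated weight is then a convex combination of its old value and a number in the same interval.

Fix $j\in F_1$. By Markov's inequality, the following hold together with probability at least $1-(11+2K^2)p$:

- Neuron $j$ is quiet, so $\phi_1'(z_j)>0.1$.
- At least $9/10$ of its synapses on $F_2$ reach quiet neurons, so the average in (5) is at least $1.62$.
- At most a fraction $1/(2K^2)$ of its synapses from $R_2$ come from neurons that are not quiet, so the average in (3) is at most $0.5$.

In this event, $|\delta_j-\delta_j^{BP}|\ge0.1$. Its probability is at least $\frac12$ if $c$ is small enough. If $\tau=0$, every neuron is quiet at all times. □

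### C.5 Comparisons with other algorithms

**Rules that transmit each neuron's own error.** Feedback Alignment [11] uses fixed random feedback and does not in general recover the gradient. The Kolen–Pollack circuit [1, 2] recovers it exactly in the limit, using reciprocal pairs. Equation (4) is its update applied to a different circuit, with optional replacement of units similar to that of Dohare et al. [12].

Burst-dependent plasticity [13] avoids separate partners by sending activity and error through the same neurons. Product Feedback Alignment [14] avoids reciprocal synapses by routing errors through an additional population, and approaches BP as that population grows relative to the layer. The error of each forward neuron must still be sent out, by that neuron or by a partner. In UF, it never leaves the neuron.

**Rules with unpaired populations.** Baldi et al. [4] showed in simulations that a distinct, randomly connected feedback path can support learning. The closest theoretical result is that of Liao et al. [15], whose cross-connections are plastic. Their theorem gives a preconditioned gradient step, provided that the feedback layers are at least as wide as the forward layers and that a pathway alignment error is small. They state that this smallness is not derived from their learning rules. Ziyin et al. [16] obtain preconditioned gradients under a stationarity condition on the synapses.

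For the different circuit studied here, the theorem derives the agreement of the two paths from the rule itself. It holds from every initialization, needs no stationarity, and involves no preconditioner.

**Mean-field analyses.** Multilayer mean-field theory [17] compares a network with a deterministic limit on a bounded time interval. Uniform-in-time bounds such as [18] use convexity of the mean-field objective. Our proof needs forgetting only for one neuron in a fixed environment, so it makes no assumption on the stability of training as a whole.

**Limitations.** The constants are large, and $K$ is doubly exponential in the depth. Averaged inputs and weight decay make the representation redundant, and the proof depends on that redundancy. The two populations must share their activation function and hyperparameters. The guarantee concerns absolute gradient error and approximate stationarity for the noisy network, and does not give global optimality. We report no experiments.

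## D Pseudocode

```
Algorithm 1  Unpaired Feedback (one step)

procedure FORWARD PROPAGATION          ▷ only forward neurons emit
    for l = 1 to L, for each neuron i of layer l:
        z_i = avg over j→i in F_{l-1} of w_ij h_j  +  τ ξ_i
        h_i = φ_l(z_i)

procedure BACKWARD PROPAGATION         ▷ only feedback neurons emit
    for each neuron i of layer L:  δ_i = −ℓ'(z_i, y_i)
    for l = L−1 down to 1, for each neuron i of layer l:
        δ_i = φ_l'(z_i) · avg over k→i in R_{l+1} of b_ik δ_k

procedure WEIGHT UPDATE                ▷ the same rule in both populations
    w_ij = (1 − ηλ) w_ij + η δ_i h_j
    b_ik = (1 − ηλ) b_ik + η h_i δ_k
    for each non-input neuron, with probability κ, zero all its weights
```
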